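# Deep Backpropagation via Evolutionary Dynamics and a Small Genome

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural net evolution (NNE), introduced by Gorantla et al. (2019), each synaptic weight is a sparse random linear function of binary genes, and allele frequencies change under weak selection. Its authors proposed that this process does the work of backpropagation. We prove that it does. A finite population evolving a deep network can be coupled with noisy gradient descent on the same network so that their losses and outputs nearly agree in every generation, until a single genotype is fixed. The loss need not be convex or smooth, and each individual is tested on one example. The numbers of genes, individuals and generations are polynomial in the training time and in the inverses of the noise level and the accuracy. *They do not depend on the number of synapses.* This holds for every wiring of bounded depth, and for wide ReLU networks of any depth at a cost polynomial in the depth. As a consequence, if the circuit may be chosen freely, NNE efficiently learns exactly the problems that are efficiently learnable from statistical queries.

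## 1 Introduction

A human has about twenty thousand genes and some $10^{14}$ synapses. Zador (2019) calls this mismatch the *genomic bottleneck*. It seems to rule out any close relation between evolution and backpropagation. Backpropagation sends every synapse its own correction. Evolution adjusts a few allele frequencies, each of which affects a vast number of synapses, and all it learns about an animal is whether the animal survived. We show that the two processes can nevertheless produce the same behavior.

The setting is due to Gorantla et al. (2019). A genotype is a bit string $x$, and the weights of its network are $Wx$ for a fixed sparse random matrix $W$. Those authors showed that a generation of selection in an infinite population is a descent step in the allele frequencies. They also analyzed when a linear target can be represented, using at least as many genes as weights. Their experiments suggested much more, since a few thousand genes trained a far larger nonlinear network. So the question remains: if backpropagation can train a circuit, can the circuit evolve, and with how many genes?

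That selection follows a gradient is an old idea. Robertson (1960) and Lande (1976) described selection and drift on traits assumed to be Gaussian, and our comparison process is a version of theirs. Barton et al. (2017; 2023) derived the Gaussian model from $n$ Mendelian genes, with an error of order $n^{-1/2}$ per generation as long as trait values are not extreme. Courau et al. (2025) derived Lande's equation for one additive trait with quadratic log-fitness. These works treat mating more realistically than NNE does. A brain, however, has more traits than genes and a complicated fitness function, and training takes it to states that are exponentially unlikely at the start.

In machine learning, Whitelam et al. (2021), Kucharavy et al. (2023), Grimmer (2026) and Whitelam (2026) relate mutation and selection to gradient descent. They use one real-valued gene per weight, and work with limits or small-variance expansions. Whitelam (2026) also gives a scaling argument that the cost need not grow with the dimension. Larsen et al. (2022) study when a random subspace contains good weights. We know of no earlier polynomial bound for reproducing a whole nonconvex training run with discrete genes. Comparing the processes step by step does not give one, because errors can grow exponentially with the training time.

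Our approach is to switch selection off, couple the two processes, and then switch it back on by a change of measure. Without selection the genes are independent, and the coupling comes from a central limit theorem. The main observation is that the change of measure is, up to a small error, *the same function of the mean loss curve* in both processes. We therefore have to match only one real-valued curve, however many synapses there are. Viewing selection as a reweighting of neutral drift goes back to Dawson (1978); see also Mustonen & Lässig (2010) and Hledík et al. (2022). Here we need a form of this idea for finite populations, with an error that is independent of the dimension.

The result also bears on evolvability (Valiant, 2009). Feldman (2008; 2009) showed that a specially designed mutation algorithm can simulate statistical query learning, and Abbe et al. (2021) programmed gradient descent to do so. Using ideas from both, we obtain the same power from standard population genetics with a random $W$. Only the circuit is designed.

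**Our Contributions.** In Section 2 we prove that NNE simulates noisy gradient descent with polynomial resources (Theorem 1). In Section 3 we show that for deep networks these resources are independent of the number of synapses (Theorem 2). We then learn linear functions with a genome whose size is independent of the dimension (Theorem 3), characterize what NNE can learn (Theorem 4), and give a lower bound on the number of genes (Theorem 5).

## 2 Analysis of NNE

A network has weights $w\in\mathbb R^m$ and suffers a loss $\ell(w;y,b)\in[0,1]$ on input $y$ with label $b$. Let $L(w)$ be its expected loss on a random example. For measurable $F:\mathbb R^m\to[0,1]$, put
$$F_v(u)=\mathsf E\,F(u+\sqrt v\,\zeta),\qquad \zeta\sim\mathcal N(0,I).$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $C$ for absolute constants that may change from line to line.

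**The population.** There are $n$ genes, and each link depends on $s\le n$ of them on average. Fix $\sigma^2\in(0,1/2]$. The entries of $W\in\mathbb R^{m\times n}$ are independent. With probability $s/n$ an entry is $\sqrt{3/(s(1-\sigma^2))}$ times a uniform variable on $[-1,1]$, and otherwise it is zero. The initial allele frequencies are $p^0(i)=1-\sigma^2$. We write $x\sim p$ when the bits $x(i)$ are independent with means $p(i)$. With this scaling an initial weight has variance $1$, of which a share $\sigma^2$ is variation between individuals.

In generation $t$, offspring $x\sim p^t$ are born independently. Each meets one fresh example and dies with probability $\epsilon\,\ell(Wx;y,b)$. The allele frequencies among the first $N$ survivors form $p^{t+1}$. Thus
$$\mathsf E[p^{t+1}(i)\mid W,p^t]=\frac{\mathsf E_{x\sim p^t}[x(i)(1-\epsilon L(Wx))]}{\mathsf E_{x\sim p^t}[1-\epsilon L(Wx)]}.$$
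The right side is the update of Gorantla et al. We use its finite-population Wright–Fisher form, which includes genetic drift; compare Livnat et al. (2014). All probabilities include the choice of $W$. The important parameter is $\beta=N\epsilon$.

**Noisy gradient descent (NGD).** Let $v_t=\sigma^2(1-1/N)^t$. Start from $u^0\sim\mathcal N(0,(1-\sigma^2)I)$ and set
$$u^{t+1}=u^t-\epsilon v_t\nabla L_{v_t}(u^t)+\sqrt{v_t/N}\,\xi^t,\qquad \xi^t\sim\mathcal N(0,I). \tag{1}$$
For a neural network, $\nabla L_v$ is the backpropagation gradient averaged over examples and over weight perturbations of variance $v$. The noise injected over the entire run has variance $\sigma^2$ per weight. The step sizes sum to the *training time* $\tau=\beta\sigma^2$. Any training time and any noise level can therefore be obtained by taking $\beta=\tau/\sigma^2$.

**Stability.** We need one assumption, which says that the loss tolerates small independent errors in the weights. Fix an even $q\ge4$. Call random vectors $(w,w')$ *$\rho$-close* if the pairs $(w_e,w'_e)$ are i.i.d. over links $e$, their law is invariant under a joint change of sign, $w'_e\sim\mathcal N(0,1)$, and $\|w_e-w'_e\|_q\le\rho$. A function $F:\mathbb R^m\to[0,1]$ is *$(q,\Lambda)$-stable* if
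$$\|F(w)-F(w')\|_q\le\Lambda\rho$$
for all $\rho\le1$ and all $\rho$-close pairs. A function that is $G$-Lipschitz in each coordinate is stable with $\Lambda=Gm$. For neural networks we will remove the dependence on $m$.

### 2.1 Selection sees only the mean loss

Call either process *neutral* when it is run with $\epsilon=0$. Define
$$X_t(F)=\mathsf E_{x\sim p^t}F(Wx),\qquad X'_t(F)=F_{v_t}(u^t),$$
and let $M_t=X_t(L)$ and $M'_t=X'_t(L)$ be the mean losses. The next two lemmas hold for both processes, so we omit the primes. Expectations in this subsection are neutral. The symbol $\mathsf E_t$ conditions on $(W,p^0,\dots,p^t)$ or on $(u^0,\dots,u^t)$. Let $Y_t$ be the density of the step from $t$ to $t+1$ with selection $\epsilon=\beta/N$, relative to the neutral step.

**Lemma 1** *Let $\beta\ge1$ and $N\ge4\beta^2$.*

*(a) For every $F:\mathbb R^m\to[0,1]$, the process $X_t(F)$ is a martingale, and $\mathsf E_t\, e^{\lambda(X_{t+1}(F)-X_t(F))}\le e^{\lambda^2/(8N)}$ for all real $\lambda$.*

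*(b) We have $Y_t=1-\beta(M_{t+1}-M_t)+r_t$, where $\mathsf E_tr_t=0$ and $\mathsf E_tr_t^2\le4\beta^4/N^2$.*

*Proof.* Condition on the history up to time $t$.

(a) In neutral NNE the survivors $x_1,\dots,x_N$ are independent samples from $p^t$. Given $p^{t+1}$, the carriers of each allele form a uniformly random set of the prescribed size, independently across genes. So each $x_l$ has conditional law $p^{t+1}$. Put $w_l=Wx_l$.

In neutral NGD, realize $u^{t+1}$ as the average of $N$ independent vectors $w_l\sim\mathcal N(u^t,v_tI)$. Given their average, each has law $\mathcal N(u^{t+1},v_{t+1}I)$.

In both cases $X_{t+1}(F)$ is the conditional expectation of $\frac1N\sum_lF(w_l)$ given the next state. Jensen's inequality and Hoeffding's lemma give (a).

(b) In NNE, selection gives a survivor the density $1+g$ relative to $p^t$, where
$$g(x)=-\epsilon\,\frac{L(Wx)-M_t}{1-\epsilon M_t},\qquad \mathsf Eg=0,\qquad\mathsf Eg^2\le\epsilon^2 .$$
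Expand $\prod_l(1+g(x_l))=1+\sum_lg(x_l)+r$. By orthogonality,
$$\mathsf Er^2\le(1+\epsilon^2)^N-1-N\epsilon^2\le\beta^4/N^2.$$
The density $Y_t$ is the conditional expectation of this product given $p^{t+1}$. By the proof of (a),
$$Y_t=1-\frac{\beta(M_{t+1}-M_t)}{1-\epsilon M_t}+\mathsf E[r\mid p^{t+1}].$$
Since $\|M_{t+1}-M_t\|_2\le1/(2\sqrt N)$, dropping the denominator costs at most $\beta^2/N^{3/2}$ in $L^2$.

In NGD, write the neutral step as $\sqrt{v_t/N}\,\xi$. Then $Y_t=\exp(-\gamma\cdot\xi-|\gamma|^2/2)$, where $\gamma=\beta\sqrt{v_t/N}\,\nabla L_{v_t}(u^t)$. Decompose $f(\zeta)=L(u^t+\sqrt{v_t}\zeta)$ into its Hermite components $f_k$. We have
$$f_1(\xi)=\sqrt{v_t}\,\nabla L_{v_t}(u^t)\cdot\xi,\qquad \sum_{k\ge1}\|f_k\|_2^2\le\tfrac14,\qquad M_{t+1}=\sum_{k\ge0}N^{-k/2}f_k(\xi).$$
Hence $|\gamma|^2\le\beta^2/(4N)$ and $\|\beta(M_{t+1}-M_t)-\gamma\cdot\xi\|_2\le\beta/(2N)$. Also
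$$\mathsf E(Y_t-1+\gamma\cdot\xi)^2=e^{|\gamma|^2}-1-|\gamma|^2\le|\gamma|^4.$$

Thus $\|r_t\|_2\le2\beta^2/N$ in both cases. Its mean is zero because $\mathsf E_tY_t=1$ and $M$ is a martingale. $\square$

We now pass from one generation to the whole run. Let
$$\psi(a)=\begin{cases}1-a,&a\le1/2,\\ \tfrac12e^{1-2a},&a>1/2.\end{cases}$$
The function $\log\psi$ is concave and $2$-Lipschitz, and
$$\psi(a)\le e^{-a},\qquad 0\le\psi(a)-(1-a)\le(a-\tfrac12)_+\le\min\{a^2,a^4\}. \tag{2}$$

**Lemma 2** *Let $\beta\ge1$, let $R,J$ be positive integers with $C\beta^4R^2\le J\le N$, and put $T=RN$ and $t_j=\lfloor jT/J\rfloor$. Define*
$$Z=\prod_{t<T}Y_t,\qquad\Phi=\prod_{j<J}\psi\big(\beta(M_{t_{j+1}}-M_{t_j})\big).$$
*Then $\Phi\le e^\beta$ and $\mathsf E|Z-\Phi|\le C\beta^2R/\sqrt J$.*

*Proof.* By (2), $\Phi\le e^{\beta(M_0-M_T)}\le e^\beta$.

Put $\alpha=2\beta^2R/J$. Fix a block $t_j\le t<t_{j+1}$ and condition on the history up to $t_j$. The block has at most $\alpha N/\beta^2$ steps, and $\beta^2/N\le\alpha$. Let $Y$ be the product of the $Y_t$ over the block, let $\Pi_t$ be the partial product before step $t$, and let $a=\beta(M_{t_{j+1}}-M_{t_j})$. Then
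$$Y-1+a=\sum_t\big[(\Pi_t-1)(Y_t-1)+r_t\big].$$
Lemma 1 gives $\mathsf E_t(Y_t-1)^2\le7\beta^2/N$, so $\mathsf E(\Pi_t-1)^2\le e^{7\alpha}-1\le C\alpha$. The summands are martingale differences, and therefore $\mathsf E(Y-1+a)^2\le C\alpha^2$.

Lemma 1(a) also gives $\mathsf Ea=0$ and $\mathsf Ea^4\le C\alpha^2$. By (2),
$$1\le\mathsf E\psi(a)\le1+C\alpha^2,\qquad\mathsf E(Y-\psi(a))^2\le C\alpha^2.$$
If $a\le1/2$, then $\psi(a)\ge1/2$ and $(\sqrt Y-\sqrt{\psi(a)})^2\le2(Y-\psi(a))^2$. If $a>1/2$, the same square is at most $|Y-\psi(a)|\le(Y-\psi(a))^2+16a^4$. Its expectation is thus at most $C\alpha^2$. Since $\mathsf EY=1$, we get $\mathsf E\sqrt{Y\psi(a)}\ge1-C\alpha^2$.

These conditional bounds hold for every history, so they multiply over blocks. As $J\alpha^2$ is at most a small constant,
$$\mathsf E\Phi\le1+CJ\alpha^2,\qquad\mathsf E\sqrt{Z\Phi}\ge1-CJ\alpha^2.$$
Hence $\mathsf E(\sqrt Z-\sqrt\Phi)^2\le CJ\alpha^2$. Cauchy–Schwarz gives $\mathsf E|Z-\Phi|\le C\alpha\sqrt J$. $\square$

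### 2.2 Coupling the neutral processes

We use Theorem 1.1 of Zaitsev (1987), in the coupling form given by the Strassen–Dudley theorem. *Let $S$ be a sum of independent centered vectors in $\mathbb R^D$, each of norm at most $B$. For every $\lambda>0$, one can couple $S$ with a centered Gaussian $G$ of the same covariance so that*
$$\Pr(|S-G|>\lambda)\le CD^{5/2}\exp\big(-\lambda/(CD^{5/2}B)\big). \tag{3}$$
We apply this to each link separately, with a dimension $D$ that does not involve $m$.

**Lemma 3** *Fix times $t_0,\dots,t_J$, an even $q\ge4$, $\Lambda\ge1$ and $\eta\in(0,1/2]$. If $n\ge s\ge(JqΛ/\eta)^C$, there is a coupling $Q$ of neutral NNE and neutral NGD such that every $(q,\Lambda)$-stable $F$ satisfies*
$$Q\Big(\max_j|X_{t_j}(F)-X'_{t_j}(F)|>\eta\Big)\le6(J+1)e^{-q}.$$

*Proof.* Let $k=\lceil5q/\eta^2\rceil$, $D=(J+1)k$ and $\rho=\eta/(9\Lambda)$. For each $j$ and each $l\le k$, draw an auxiliary individual $x^{j,l}\sim p^{t_j}$ and an auxiliary vector $z^{j,l}\sim\mathcal N(u^{t_j},v_{t_j}I)$. These draws are independent given the respective paths. We will couple the vectors $Wx^{j,l}$ with the vectors $z^{j,l}$.

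*The covariances agree.* Let $a_i=(x^{j,l}(i))_{j,l}\in\{0,1\}^D$. Under neutrality the $a_i$ are i.i.d. and independent of $W$. Each $p^t(i)$ is a martingale, and binomial sampling gives $\mathsf E[p^t(i)(1-p^t(i))]=(1-\sigma^2)v_t$. It follows that
$$\Sigma=\frac{\mathsf E[a_ia_i^T]}{1-\sigma^2}$$
has diagonal entries $1$ and off-diagonal entries $1-v_{\min(t_j,t_{j'})}$. By (1), this is also the covariance of the centered Gaussian vector $U_e=(z^{j,l}_e)_{j,l}$. The $U_e$ are independent over links.

Given the genes, the vectors $S_e=\sum_iW_{ei}a_i$ are i.i.d. over links, with covariance
$$\hat\Sigma=\frac1{n(1-\sigma^2)}\sum_ia_ia_i^T.$$
Let $\mathcal E$ be the event that all entries of $\hat\Sigma-\Sigma$ are at most $\rho^2/(4qD)$ in absolute value. By Hoeffding's inequality and our bound on $n$, it fails with probability at most $e^{-q}$. On $\mathcal E$, in operator norm,
$$\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}\le\rho/(2\sqrt q). \tag{4}$$

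*The coupling.* Condition on the genes and treat the links independently. The summands of $S_e$ have norm at most $\sqrt{6D/s}$. By (3), we can couple $S_e$ with $G_e=\hat\Sigma^{1/2}g_e$, where $g_e$ is standard Gaussian, so that $|S_e-G_e|\le\rho/4$ except with probability
$$\omega=CD^{5/2}\exp\big(-\rho\sqrt s/(CD^3)\big).$$
Multiplying $(S_e,g_e)$ by an independent random sign makes the coupling symmetric and preserves its marginals. Set $U_e=\Sigma^{1/2}g_e$. Then draw row $e$ of $W$ from its conditional law given $S_e$, and draw the path $(u^t_e)_t$ from its conditional law given $U_e$. Whatever the genes are, $W$ and $(u,z)$ each have their correct laws. So this is a coupling of the two neutral processes.

*The error.* The number of nonzero entries in a row of $W$ is binomial with mean $s$, so its $L^{2q}$ norm is at most $s+2q\le2s$. Each coordinate of $S_e-G_e$ therefore has $L^{2q}$ norm at most $C\sqrt s$. By Cauchy–Schwarz and our bound on $s$, its $L^q$ norm is at most
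$$\rho/4+C\sqrt s\,\omega^{1/(2q)}\le\rho/2.$$
By (4), on $\mathcal E$ each coordinate of $G_e-U_e$ has $L^q$ norm at most $\rho/2$. Thus, conditionally on any genes in $\mathcal E$, every pair $(Wx^{j,l},z^{j,l})$ is $\rho$-close.

Fix $j$. By stability, the difference of the averages
$$\frac1k\sum_lF(Wx^{j,l})\qquad\text{and}\qquad\frac1k\sum_lF(z^{j,l})$$
has conditional $L^q$ norm at most $\eta/9$. It exceeds $\eta/3$ in absolute value with conditional probability at most $e^{-q}$. By Hoeffding's inequality, applied within each marginal process, the two averages are within $\eta/3$ of $X_{t_j}(F)$ and $X'_{t_j}(F)$ respectively, except with probability $2e^{-q}$ each. A union bound finishes the proof. $\square$

### 2.3 Evolution simulates backpropagation

The three lemmas give our main result.

**Theorem 1** *There are absolute constants $C_0,C_1$ with the following property. Let $\beta,\Lambda\ge1$, let $R$ be a positive integer, and let $\delta\in(0,1/2]$. Put $q=2\lceil C_0(\beta+\log(R/\delta))\rceil$. Suppose that $L$ is $(q,\Lambda)$-stable and that*
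$$n\ge s\ge(\beta R\Lambda/\delta)^{C_1},\qquad N\ge(\beta R\Lambda/\delta)^{C_1},\qquad\epsilon=\beta/N,\qquad T=RN.$$
*Then NNE and NGD can be coupled so that, for each $(q,\Lambda)$-stable $F$, the following hold with probability at least $1-\delta$.*

*(a) For all $t\le T$,*
$$\big|\mathsf E_{x\sim p^t}F(Wx)-F_{v_t}(u^t)\big|\le\delta.$$

*(b) If $R\ge\beta+2\log(nN)$, then $p^T$ is a single genotype $x^*\in\{0,1\}^n$, and $|F(Wx^*)-F(u^T)|\le\delta$.*

*Proof.* It suffices to obtain errors and failure probabilities $O(\delta)$. Take $J=\lceil C\beta^4R^2/\delta^3\rceil$, the times $t_j$ of Lemma 2, and $\eta=\delta/(4\beta J)$. For large $C_0$ we have $6(J+1)e^{-q}\le\delta e^{-\beta}$. For large $C_1$, Lemmas 2 and 3 apply.

Let $Q$ be the coupling from Lemma 3. Define $Z,\Phi$ for NNE and $Z',\Phi'$ for NGD as in Lemma 2. Outside an event of $Q$-probability $\delta e^{-\beta}$, we have $|M_{t_j}-M'_{t_j}|\le\eta$ for all $j$, and hence
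$$|\log\Phi-\log\Phi'|\le4\beta J\eta=\delta.$$
On the exceptional event, $|\Phi-\Phi'|\le e^\beta$. Since $\mathsf E_Q\Phi=O(1)$, it follows that $\mathsf E_Q|\Phi-\Phi'|=O(\delta)$. By Lemma 2,
$$\mathsf E_Q|Z-Z'|=O(\delta).$$

Consider the probability measures $P=ZQ$ and $P'=Z'Q$ on the joint space. Under $P$, the pair $(W,p)$ is NNE with selection. Under $P'$, the path $u$ is NGD. Draw a point from each measure so that the two points coincide with probability $1-O(\delta)$. Read NNE from the first point and NGD from the second. This is our coupling, and it does not depend on $F$.

It remains to check (a) and (b) under $P$. For every event $A$, Lemma 2 gives
$$P(A)\le e^\beta Q(A)+O(\delta).$$
So we need only show that they fail with $Q$-probability $O(\delta e^{-\beta})$.

For (a), Lemma 3 handles the times $t_j$. A block has at most $2RN/J$ steps. By Lemma 1(a) and Doob's inequality, the probability that $X(F)$ or $X'(F)$ moves by more than $\delta$ within some block is at most $4Je^{-\delta^2J/R}\le\delta e^{-\beta}$.

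For (b), a gene that is not fixed has $p^T(i)(1-p^T(i))\ge1/(2N)$. The neutral expectation of this product is at most $v_T\le e^{-R}$. So some gene is unfixed with probability at most $2nNe^{-R}\le\delta e^{-\beta}$. Finally, under $Q$ the pair $(u^T,\,u^T+\sqrt{v_T}\zeta)$ is $\sqrt{qv_T}$-close. Stability and Jensen's inequality give
$$\|F(u^T)-F_{v_T}(u^T)\|_q\le\Lambda\sqrt{qv_T}\le\delta/3.$$
This difference exceeds $\delta$ with probability at most $e^{-q}$. Together with (a), this proves (b). $\square$

The averaging in (1) can be removed when the loss is regular enough. The comparison is then with ordinary stochastic gradient descent plus noise, using one example per generation.

**Lemma 4** *Suppose that $\ell$ is $G$-Lipschitz in $w$. Replace $\nabla L_{v_t}(u^t)$ in (1) by $\nabla\ell(u^t+\sqrt{v_t}\zeta;y,b)$, for one fresh example and one fresh $\zeta$. The law of the path changes by at most $3\beta^2G^2/\sqrt N$ in total variation. If also $\ell$ is differentiable in $w$ and $|\nabla L_v-\nabla L|\le Av$ for all $v$, then $\zeta$ can be omitted at a further cost of $A\tau\sigma/2$.*

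*Proof.* We may assume $4\beta^2G^2\le N$, since otherwise the bound is trivial. Let $g,g'$ be independent copies of the sampled gradient minus its mean. The $\chi^2$ divergence of a sampled step from an exact step is
$$\mathsf E\exp(\beta^2v_t\,g\cdot g'/N)-1\le(4\beta^2G^2v_t/N)^2.$$
These terms sum to at most $16\beta^4G^4/N$. The chain rule for relative entropy and Pinsker's inequality give the first claim. The same argument applies when $\zeta$ is omitted and the exact gradient is $\nabla L$. The relative entropy between the two exact processes is at most $\sum_t\beta^2A^2v_t^3/(2N)\le A^2\tau^2\sigma^2/2$, which gives the second claim. $\square$

If $L$ has bounded derivatives up to order three, one can take $A=\frac12\sup|\nabla\Delta L|$. The choice $\sigma\le\delta/(A\tau)$ then keeps all resources polynomial.

## 3 Learning with NNE

### 3.1 Learning with deep networks

Consider a feed-forward network on any directed acyclic graph of depth $H$, with one weight per link and inputs in $[-1,1]$. A unit with incoming values $h_1,\dots,h_d$ computes $\varphi(d^{-1/2}\sum_ew_eh_e)$, where $\varphi$ is $2$-Lipschitz and $|\varphi(0)|\le1$. This includes linear, sigmoid and ReLU units.

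An *observable* is a function of the weights obtained as follows. Take a $[0,1]$-valued function of the label and of the values of at most $c$ units that is $1$-Lipschitz in each unit. Then average it over any distribution of examples. We assume that $L$ is an observable. Other examples are the loss on a test set, and the clipped response of an output or hidden unit to a given input.

**Lemma 5** *Every observable is $(q,\,c(Cq)^H)$-stable. Suppose further that the network has fully connected layers, and that its hidden layers use $\varphi(z)=\sqrt2\max\{z,0\}$ and have width at least $Cq^5H^2$. Then every observable is $(q,\,CcqH)$-stable.*

The second case is the usual He scaling of a ReLU network. The proof is in the appendix.

**Theorem 2** *Fix a training time $\tau\ge1$, a noise level $\sigma$ and an accuracy $\delta$. Both conclusions of Theorem 1 hold for all observables, with the following numbers of genes, individuals and generations.*

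1. *For any network of fixed depth, they are polynomial in $\tau,1/\sigma,1/\delta$ and $c$.*
2. *For the ReLU networks of Lemma 5, they are polynomial in $\tau,1/\sigma,1/\delta,c$ and $H$, provided that the hidden widths exceed a polynomial in the same quantities.*

*Neither bound depends on the input dimension, the number of neurons or the number of synapses.*

*Proof.* Apply Theorem 1 with $\beta=\tau/\sigma^2$ and with $\Lambda$ from Lemma 5. The required value of $\log(nN)$ is $O(\log(\beta Rc/\delta)+H\log q)$. So a polynomially large $R$ meets the condition in (b). $\square$

In particular, if noisy backpropagation trains such a network in polynomial time at an inverse polynomial noise level, then the same network evolves to the same accuracy with polynomial resources.

### 3.2 Learning linear functions

We next check, on the problem considered by Gorantla et al., that a fixed $\beta$ can suffice for learning however large $m$ is.

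The remaining proofs share some notation. We take $\sigma^2=1/2$ and let the predictor use the scaled weights $\theta=\kappa w$. Write $\kappa u^t=d^t+\Xi^t$, where $d^t$ is the sum of the gradient steps and $\Xi^t$ is the scaled initialization plus noise. Each coordinate of $\Xi^t$ is a Gaussian random walk of total variance at most $\kappa^2$. We have $d^0=0$, and $d^{t+1}-d^t$ is $-\eta_t$ times the average $\theta$-gradient at the perturbed point $d^t+\Xi^t+\kappa\sqrt{v_t}\zeta$. Here $\eta_t=\kappa^2\epsilon v_t$. With $\tau'=\kappa^2\beta/2$,
$$\tau'/2\le\sum_{t<T}\eta_t\le\tau',\qquad\eta_t\le\tau'/N.$$

**Theorem 3** *Let $y$ have any distribution on the unit ball of $\mathbb R^m$, and let $b=a\cdot y$ with $|a|\le1$. Use the loss $\min\{1,|\kappa w\cdot y-b|/4\}$ with $\kappa=\delta^2$. Then NNE fixes a genotype of expected loss $O(\delta)$, using $\mathrm{poly}(1/\delta)$ genes, individuals and generations.*

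*Proof.* By inequality (6) in the appendix, $L$ is $(q,\sqrt q)$-stable. Choose $\beta$ so that $\tau'=1/\delta$. By Theorem 1 it suffices to show $\mathsf EM'_T=O(\delta)$.

Put $r=(d^t-a)\cdot y$ and $z=(\Xi^t+\kappa\sqrt{v_t}\zeta)\cdot y$. If $|r|\le2$, then
$$r\,\mathrm{sign}(r+z)\,\mathbf 1\{|r+z|<4\}\ge|r|-2|z|,$$
as one sees by separating the cases $|z|<|r|$ and $|z|\ge|r|$. So whenever $|d^t-a|\le2$,
$$|d^{t+1}-a|^2\le|d^t-a|^2-\tfrac12\eta_t\mathsf E_{y,\zeta}|r|+\eta_t\mathsf E_{y,\zeta}|z|+\eta_t^2.$$
We have $\sum_t\eta_t^2\le1$. Since $\mathsf E|z|\le\kappa$, we also have $\sum_t\eta_t\mathsf E_{y,\zeta}|z|\le1$ with probability at least $1-\delta$. On this event, induction gives $|d^t-a|^2\le3$ throughout, and summing gives $\sum_t\eta_t\mathsf E_{y,\zeta}|r|\le6$. Hence $\mathsf E\sum_t\eta_tM'_t\le3$, and some $t<T$ has $\mathsf EM'_t\le6\delta$.

Finally, $0\le L\le1$ implies $\nabla^2L_v\preceq I/v$, so
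$$\mathsf E[M'_{t+1}\mid u^t]=L_{v_t}\big(u^t-\epsilon v_t\nabla L_{v_t}(u^t)\big)\le M'_t.$$
Therefore $\mathsf EM'_T\le6\delta$. $\square$

### 3.3 Learning from statistical queries

A *learning problem* is a family of distributions of examples with labels $b=\pm1$. A *statistical query* (SQ) algorithm asks for expectations of functions $\phi(y,b)\in[-1,1]$ and receives them to within a tolerance (Kearns, 1998). It is efficient if, for every $\delta$, it reaches expected error $\delta$ with running time and inverse tolerance polynomial in the input length and $1/\delta$.

Say that a problem is *efficiently NNE-learnable* if the following holds for every $\delta$. A randomized polynomial-time procedure, which does not see the distribution, outputs a predictor $f(w;y)\in[-1,1]$ and polynomially bounded NNE parameters. The predictor runs in polynomial time and may toss coins. Under the loss $(f-b)^2/4$, the population at time $T$ has expected loss at most $\delta$. We count real arithmetic at unit cost in both models.

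**Theorem 4** *A problem is efficiently NNE-learnable if and only if it is efficiently SQ-learnable.*

*Proof.* Suppose first that NNE learns the problem. An SQ algorithm can draw $W$, the offspring and their coins by itself. One query of tolerance $\delta/(2NT)$ estimates an offspring's probability of dying. The expected number of births is at most $2NT$, so the simulation can be coupled to NNE with failure probability $O(\delta)$, even if it is cut off after $2NT/\delta$ births. The sign of the predictor of a final individual has expected error $O(\delta)$.

For the other direction, take an SQ algorithm with $k_0$ queries and tolerance $\alpha$. The reduction to comparisons and the use of squared loss below follow ideas of Feldman (2008; 2009).

*A decision tree.* Fix the algorithm's coins at random. Answer each query by binary search in a grid of spacing $\alpha$ with a fresh uniform offset. A comparison with a grid point $\vartheta\in[-1,1]$ asks for the sign of $\mathsf E[(\phi-\vartheta)/2]$. Put $\mu=\alpha\delta/(4k_0)$. With probability at least $1-\delta$, no true query value is within $2\mu$ of its grid.

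After padding with the constant query $1$, we have an efficiently computable binary tree of depth $k=O(k_0\log(2/\alpha))$. It has a query at each node and a hypothesis at each leaf. The hypothesis on the true path $\pi\in\{\pm1\}^k$ has expected error at most $\delta$. Outside an event of probability $O(\delta)$, this error is at most $1/4$ and the queries $\phi_i$ on the true path satisfy $\pi_i\mathsf E\phi_i\ge\mu$. Fix such a tree.

*The predictor.* Let $g(y,b)=g_0(y)+bg_1(y)$ take values in $[-1,1]$. To *post* $g$ means to output a random $f\in\{-1,0,1\}$ with $\mathsf Ef^2=1/2+g_0/4$ and $\mathsf Ef=-g_1/8$. The expected loss on $(y,b)$ is then $3/8+g(y,b)/16$.

The predictor has parameters $\theta=\kappa w\in\mathbb R^k$ and walks down the tree. At level $i$ it moves to the child $\mathrm{sign}(\theta_i)$ with probability
$$\Gamma(\theta_i)=\min\{1,(|\theta_i|-1)_+\}.$$
Otherwise it stops and posts $-(3i+\bar\theta_i\phi)/(4k)$, where $\phi$ is the current query and $\bar\theta_i$ is $\theta_i$ clipped to $[-1,1]$. If it reaches a leaf, it uses the hypothesis there. Its expected loss $V(\theta)$ is $1$-Lipschitz in each coordinate, so $L$ is stable with $\Lambda=k$ when $\kappa\le1$.

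Consider the region where $\pi_l\theta_l>-1$ for all $l$. There the walk stays on the true path, and stopping at level $i$ has expected loss
$$\frac38-\frac{3i+\bar\theta_i\mathsf E\phi_i}{64k}\ \ge\ \frac5{16}.$$
Stopping later, or reaching the leaf, is better by at least $1/(64k)$. For $|\theta_i|<1$, increasing $\pi_i\theta_i$ lowers the loss of stopping. For $1<\pi_i\theta_i<2$, it raises the probability of continuing. With $\gamma=\mu/(64k)$ we conclude that, almost everywhere in this region,
$$-\pi_i\,\partial_iV(\theta)\ \ge\ \gamma\,\mathbf 1\{\pi_i\theta_i<2\}\prod_{l<i}\Gamma(\theta_l). \tag{5}$$

*The dynamics.* Set
$$\nu=\frac\delta{10k},\qquad\tau'=\frac{18k}\gamma,\qquad\omega=\frac\nu{\tau'},\qquad\kappa=\frac\nu{\sqrt{2\log(2k/\omega)}}.$$
Then $\beta=2\tau'/\kappa^2$ is polynomial. With probability at least $1-\omega$, all coordinates of all $\Xi^t$ lie in $[-\nu,\nu]$. Assume this. Call a perturbation $\kappa\sqrt{v_t}\zeta$ *typical* if its coordinates also lie in $[-\nu,\nu]$. The other perturbations have probability at most $\omega$, so they contribute at most $\omega$ to each averaged partial derivative.

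As long as all $\pi_ld^t_l\ge-\nu$, typical perturbed points lie in the region of (5). Hence a step decreases $\pi_id^t_i$ by at most $\omega\eta_t$. These decreases total at most $\nu$, so by induction $\pi_id^t_i\ge-\nu$ at all times.

Call level $i$ *finished* once $\pi_id^t_i$ has reached $2-2\nu$. From then on, $\Gamma(\theta_i)\ge1-5\nu$ at typical perturbed points. If $i$ is the first unfinished level, (5) shows that a step increases $\pi_id^t_i$ by at least
$$\eta_t\big((1-\omega)\gamma/2-\omega\big)\ge\eta_t\gamma/4.$$
Since $\eta_t\le1$, finishing this level uses steps of total size at most $9/\gamma$. All $k$ levels are therefore finished by time $T$. The predictor with weights $u^T$ then reaches the true leaf with probability at least $1-\delta$.

Thus NGD reaches expected loss $O(\delta)$. By Theorem 1(b), NNE fixes a genotype of expected loss $O(\delta)$. $\square$

For example, halfspaces over the Boolean cube can evolve under every input distribution, by the SQ algorithm of Blum et al. (1998). Parities cannot, by the lower bound of Kearns (1998).

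### 3.4 Number of genes

Theorem 1 uses a number of genes polynomial in $\beta$. A power of $\beta$ is necessary.

**Theorem 5** *For all large $m$ there is a loss, $(q,1)$-stable for every $q$, with the following properties. NGD with $\beta=Cm$, $\sigma^2=1/2$ and any $R\ge1$ has $\mathsf EM'_T\le0.1$. But if $n\le m/8$, then with probability at least $1-e^{-m/30}$ every genotype has loss at least $1/4$. Hence the conclusion of Theorem 1 requires $n=\Omega(\beta)$, even for $R=\Lambda=1$ and $\delta=1/20$.*

*Proof.* Let $L(w)=\frac1m\sum_j(1+e^{w_j})^{-1}$. This is the error of a sigmoid neuron that should fire on a random basis vector. For fixed $x$ the coordinates of $Wx$ are independent and symmetric, so each summand has mean $1/2$. By Hoeffding's inequality, some genotype has loss below $1/4$ with probability at most $2^ne^{-m/8}\le e^{-m/30}$.

For NGD take $\kappa=1$ and fix a coordinate $j$. The sequence $d^t_j$ is nondecreasing. With probability at least $0.97$ we have $|\Xi^t_j|\le3$ for all $t$. On this event, while $d^t_j\le6$, each step increases it by at least $\eta_t/(Cm)$. If $\beta$ is a large enough multiple of $m$, it follows that $u^T_j\ge3$. Hence $\mathsf EM'_T\le0.03+e^{-3+1/4}<0.1$. $\square$

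## 4 Discussion and Further Work

We have shown that, in NNE, selection supplies the gradient, genetic drift supplies the noise, and the loss of variation supplies a decaying learning rate. The size of the genome is governed by $\tau/\sigma^2$, that is, by how long backpropagation must run and how little noise it can tolerate. A hard task may make this ratio large, as Theorem 5 shows. Once the ratio is fixed, additional synapses cost no additional genes.

Our polynomials have large degree, so the bounds say nothing yet about genomes of realistic size. Several questions remain.

1. What is the right power of $\beta$? For fixed $R$, $\Lambda$ and $\delta$, we know only that the number of genes lies between $\Omega(\beta)$ and $\beta^{O(1)}$.
2. NNE draws genes independently in each generation. Does Theorem 1 hold when each offspring has two parents and the genes lie on chromosomes?
3. NNE has no mutation. Does recurrent mutation yield Langevin dynamics with a constant learning rate and weight decay?
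4. Theorem 4 uses a designed circuit. How much of its power survives when the wiring is random, or evolves along with the weights?

## 5 Appendix

Let $r\ge2$, let $\xi_e$ be independent symmetric variables with $\|\xi_e\|_r\le A$, and let $h$ be a fixed vector. Khintchine's inequality, followed by Minkowski's inequality in $L^{r/2}$, gives
$$\Big\|\sum_eh_e\xi_e\Big\|_r\le\sqrt r\,A\,|h|. \tag{6}$$
By symmetrization, the same bound holds for centered variables with an extra factor of $2$.

***Proof of Lemma 5.*** Let $(w,w')$ be $\rho$-close. Then $\|w'_e\|_q\le\sqrt q$, $\|w_e\|_q\le2\sqrt q$ and $\|w_e\|_2\le1+\rho$. By Minkowski's inequality, it suffices to fix the input and bound the $L^q$ change in one unit, and then multiply by $c$. Primes denote values computed with $w'$. The pre-activations $z,z'$ of a unit satisfy
$$z-z'=d^{-1/2}\sum_e\big[(w_e-w'_e)h'_e+w_e(h_e-h'_e)\big]. \tag{7}$$
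The weights entering a unit are independent of its incoming values, so (6) applies conditionally on those values.

*Any wiring.* Let $A_j$ and $\Delta_j$ be the largest values of $\|h'\|_q$ and $\|h-h'\|_q$ over units of depth at most $j$. Then $A_0\le1$ and $\Delta_0=0$. By (6), (7) and Minkowski's inequality,
$$A_j\le1+2qA_{j-1},\qquad\Delta_j\le2\sqrt q\,\rho A_{j-1}+4q\Delta_{j-1}.$$
Thus $\Delta_H\le(Cq)^H\rho$.

*Wide ReLU networks.* We may assume $\rho\le1/H$, since observables take values in $[0,1]$. Write $[\,\cdot\,]$ for the root mean square over a layer. Condition on the previous layer, and put
$$\alpha=[h'],\qquad\gamma=\rho[h']+(1+\rho)[h-h'].$$
The pairs $(z,z')$ in the next layer are then i.i.d. and symmetric. The variable $z'$ is $\mathcal N(0,\alpha^2)$, and by (6) and (7),
$$\|z-z'\|_2\le\gamma,\qquad\|z-z'\|_q\le2q\gamma. \tag{8}$$
For $\varphi(z)=\sqrt2\max\{z,0\}$ we have
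$$(\varphi(z)-\varphi(z'))^2+(\varphi(-z)-\varphi(-z'))^2\le2(z-z')^2.$$
Symmetry therefore gives $\mathsf E(\varphi(z)-\varphi(z'))^2\le\gamma^2$. Likewise $\mathsf E\varphi(z')^2=\alpha^2$.

Suppose the next layer has $k$ units. By (8) and the centered form of (6) with $r=q/2$, the average of $(\varphi(z)-\varphi(z'))^2$ over the layer differs from its mean by at most $Cq^{5/2}\gamma^2/\sqrt k$ in $L^{q/2}$. The width assumption makes this at most $\gamma^2/H$. So the new value of $[h-h']$ has conditional $L^q$ norm at most $(1+1/H)\gamma$. In the same way, the new value of $[h']$ has conditional $L^q$ norm at most $(1+1/H)\alpha$.

It follows that $\|[h']\|_q\le3$ in every hidden layer. The norms $\Delta_j=\|[h-h']\|_q$ of successive hidden layers satisfy
$$\Delta_j\le(1+1/H)\big(3\rho+(1+1/H)\Delta_{j-1}\big),$$
and hence $\Delta_j\le CH\rho$. A final use of (8) bounds the $L^q$ change in any single unit by $CqH\rho$. $\square$
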